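# Incentivizing Exploration under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal wants to maximize time-discounted reward in a Bayesian bandit problem, but the arms are pulled by myopic agents who see the history and must be paid to explore. Frazier, Kempe, Kleinberg and Kleinberg determined the worst-case tradeoff between payments and rewards for independent arms. They asked whether their model can accommodate correlation through a Gaussian process prior. We show that it can, for every kernel.

Consider finitely many arms with jointly Gaussian values, nonnegative prior means and Gaussian observation noise. Let $\kappa$ bound the ratio of each arm's prior variance to the noise variance, and put $\alpha=1/(1+K\sqrt\kappa)$ for a large universal constant $K$. Let OPT be the reward of a principal who pulls the arms herself. If $\sqrt b+\sqrt{1-\rho}>1$, then expected payments of $\alpha b\cdot\mathrm{OPT}$ secure an expected reward of $\alpha\rho\cdot\mathrm{OPT}$. If $\sqrt b+\sqrt{1-\rho}<1$, then for any $\kappa>0$ and any discount factor close enough to 1, there are instances on which $b\cdot\mathrm{OPT}$ does not secure $\rho\cdot\mathrm{OPT}$. The worst-case tradeoff is thus determined exactly in the limit $\kappa\to0$. Moreover, optimal play costs only $O(\log(2+\kappa))\cdot\mathrm{OPT}$. None of the guarantees depends on the number of arms, the dimension or the discount factor.

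These results rest on a general fact about such bandits: up to the factor $\alpha$, the optimal reward per round grows at most linearly with the horizon. We prove it by showing that any adaptive policy can be simulated while skipping most of its pulls, at a proportional loss of reward.

## 1. INTRODUCTION

An organization that learns from a crowd rarely faces a list of unrelated options. What one participant finds out changes the outlook for many options that nobody has tried.

- *Product ratings.* A review of one camera is evidence about every camera with the same sensor.
- *Citizen science.* A bird count at one site is informative about nearby sites.
- *Research funding.* A measurement on one compound changes the prospects of a whole family of compounds.

In each case the participants prefer the option that currently looks best, and the organization can pay them to try another. How much must it pay?

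Frazier, Kempe, Kleinberg and Kleinberg [2014] answered this for independent arms. Call $(\rho,b)$ *achievable* if, on every instance, expected discounted payments of at most $b\cdot\mathrm{OPT}$ yield expected discounted reward at least $\rho\cdot\mathrm{OPT}$. With discount factor $\gamma$, the boundary of their achievable region is $\sqrt b+\sqrt{1-\rho}=\sqrt\gamma$. Their paper ends by asking for a version with similar arms, and names Gaussian process priors as a candidate model. These priors are the standard model of Bayesian optimization, and they include linear bandits with a Gaussian parameter.

Independence is essential to their argument. They show that the optimal reward degrades gracefully as the horizon shrinks, by discarding a random set of arms and inventing the outcomes of those arms. Under correlation, invented outcomes would contradict later real ones. Nor does the conclusion hold for arbitrary priors. If the identity of the best arm is the parity of $n$ observations, then $n-1$ pulls are worthless and $n$ pulls are decisive. Gaussian priors can imitate this, by masking a signal with large terms that cancel only when many observations are combined.

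We show that observation noise limits this effect, whatever the kernel. The only relevant parameter is the *signal-to-noise ratio* $\kappa$, an upper bound on the prior variance of an arm divided by the variance of the noise. Throughout, instances have finitely many arms, jointly Gaussian values, nonnegative prior means and independent Gaussian noise. We write

$$\alpha=\frac1{1+K\sqrt\kappa},$$

where $K$ is a universal constant. Our proof gives $K=28000$, and we have not tried to optimize it.

**Theorem 1.1.** *Let $(\rho,b)\in[0,1]^2$ and $\kappa>0$.*

1. *If $\sqrt b+\sqrt{1-\rho}<1$, then $(\rho,b)$ is not achievable for any $\gamma$ sufficiently close to 1.*
2. *If $\sqrt b+\sqrt{1-\rho}>1$, then $(\alpha\rho,\alpha b)$ is achievable for every $\gamma\in(0,1)$.*

For each fixed $\kappa$, a small budget $b$ therefore buys a $\Theta(\sqrt b)$ fraction of OPT in the worst case. As $\kappa\to0$, the two parts meet. So when each single observation is weak, arbitrary Gaussian correlation has exactly the worst-case tradeoff of independent arms with a patient principal. The theorem does not locate the exact boundary for a fixed $\kappa$.

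The main step concerns Gaussian bandits without agents. Let $H_\gamma=\gamma/(1-\gamma)$ be the effective horizon, and let $\mathrm{OPT}_\gamma$ be the optimal discounted reward, normalized to an average per round.

**Theorem 1.2.** *For every instance with signal-to-noise ratio at most $\kappa$, and all $0<\eta<\gamma<1$,*

$$\frac{\mathrm{OPT}_\eta}{H_\eta}\ \ge\ \alpha\cdot\frac{\mathrm{OPT}_\gamma}{H_\gamma}.$$

*The factor $\alpha$ cannot be replaced by a number larger than 1. When $\kappa>3$, it cannot be replaced by a number larger than $13/\sqrt{1+\kappa}$.*

Thus, for bounded $\kappa$, no kernel makes the optimal reward jump by more than a constant factor when the horizon doubles. A second consequence is that the principal can afford to give up nothing.

**Theorem 1.3.** *On every instance with signal-to-noise ratio at most $\kappa$, and for every $\gamma$, any policy with nonnegative expected reward can be implemented with expected payments at most $(8\ln(1/\alpha)+27)\cdot\mathrm{OPT}_\gamma$. In particular, optimal play costs $O(\log(2+\kappa))\cdot\mathrm{OPT}_\gamma$.*

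The new tool behind these theorems is a simulation. Given any policy and any $\beta\in(0,1)$, we run the policy while actually making each of its pulls with probability at most $\beta\sqrt{1+\kappa}$. We feed it synthetic observations that have *exactly* the law of real ones. The arms that it then chooses earn *exactly* a $\beta$ fraction of its usual gain over the prior means.

### Related Work

We take the incentive model from Frazier et al. [2014], together with time expansion, the use of a Lagrangian, and the idea of comparing two discount factors. Our lower bound is a Gaussian analogue of their "Diamonds in the Rough." Han, Kempe and Qiang [2015] extended their tradeoff to agents who value money differently, again with independent arms.

Other work on paid exploration bounds regret and payments as the horizon grows [Chen et al. 2018; Wang and Huang 2018], including in linear bandits [Wang et al. 2023]. Regret bounds for linear and Gaussian process bandits depend on the dimension or on the information gain of the kernel [Srinivas et al. 2012]. They say little when the horizon is too short to learn the instance, and they do not give a fixed fraction of the Bayesian optimum. A separate line replaces payments by control of information [Kremer et al. 2014; Mansour et al. 2015], with linear rewards treated by Sellke [2023]. Our agents see the whole history.

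The value of information is known not to be concave in the number of samples [Radner and Stiglitz 1984; Frazier and Powell 2010]. Guarantees relative to the optimal sampling policy have accordingly been proved by assuming submodularity [Wang and Powell 2016]. Singhvi, Zou and Bhattacharjee [2026] compute the asymptotic Bayes regret of a specific isotropic Gaussian model. We know of no earlier analogue of Theorem 1.2 that covers all kernels.

Our simulation combines three known ideas. These are the doubly robust estimator [Robins et al. 1994], the indefinite quadratic forms of $H^\infty$ filtering [Hassibi et al. 1999], and barrier-based sampling for spectral sparsification [Batson et al. 2012; Cohen et al. 2016]. Lemma 6.3 uses the good-$\lambda$ method of Burkholder [1973].

## 2. DEFINITIONS AND PRELIMINARIES

An instance has a finite set $X$ of arms and an unknown parameter $\theta\sim N(0,I_d)$. Arm $x$ has a prior mean $m_x\ge0$ and a feature vector $a_x\in\mathbb R^d$ with $|a_x|^2\le\kappa$, where $|\cdot|$ is the Euclidean norm. Its value is

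$$f(x)=m_x+\langle a_x,\theta\rangle .$$

Every Gaussian prior on $X$ has a representation of this form. Nonnegativity fixes the origin from which rewards are measured, since adding a constant to all means changes no agent's choice. Write $m^*=\max_x m_x$.

In round $t=0,1,\dots$, pulling $x_t$ yields $f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent standard normals. We call $\langle a_{x_t},\theta\rangle+\varepsilon_t$ the *observation*. All pulls and observations are public. Let $\hat\theta_t$ be the posterior mean of $\theta$ before round $t$, and let $\mu_t(x)=m_x+\langle a_x,\hat\theta_t\rangle$.

A *policy* $\mathcal A$ chooses $x_t$ from the history and a private random seed. Agent $t$ maximizes $\mu_t(x)$ plus the payment offered for $x$, breaking ties in the principal's favor. Inducing the pull $x_t$ therefore costs

$$c_t=\max_x\mu_t(x)-\mu_t(x_t).$$

Let $T$ be an independent random round with $\Pr[T=t]=(1-\gamma)\gamma^t$. Then $\mathbb E T=H_\gamma$ and $\mathbb ET^2=2H_\gamma^2+H_\gamma$. The normalized reward and payment of $\mathcal A$ are

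$$R_\gamma(\mathcal A)=\mathbb E_{\mathcal A}[f(x_T)],\qquad C_\gamma(\mathcal A)=\mathbb E_{\mathcal A}[c_T].$$

Put $\mathrm{OPT}_\gamma=\sup_{\mathcal A}R_\gamma(\mathcal A)$, so that $m^*\le \mathrm{OPT}_\gamma\le\mathbb E\max_x f(x)<\infty$. Given $\gamma$ and $\kappa$, the pair $(\rho,b)$ is *achievable* if every instance has a policy with $R_\gamma\ge\rho\,\mathrm{OPT}_\gamma$ and $C_\gamma\le b\,\mathrm{OPT}_\gamma$.

A component shared by all arms has no effect on expected reward, and it is convenient to remove it. Fix an arm $x^\circ$ and set $\bar a_x=a_x-a_{x^\circ}$. Since $\mathbb E\theta=0$, any randomly chosen arm $x$ satisfies

$$\mathbb E f(x)=\mathbb E[m_x+\langle\bar a_x,\theta\rangle].\tag{1}$$

Define a seminorm and a measure of how much $n$ pulls can reveal:

$$\|u\|=\max_x|\langle\bar a_x,u\rangle|,\qquad v(n)=\sup_{\mathcal A}\mathbb E_{\mathcal A}\|\hat\theta_n\| .$$

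Stopping times refer to the filtration $\mathcal G_n$ generated by the entire seed and the first $n$ observations. The process $\hat\theta_n=\mathbb E[\theta\mid\mathcal G_n]$ is a martingale. Given $\mathcal G_n$, the parameter $\theta$ is Gaussian, with a covariance that depends only on the arms pulled and is at most $I_d$.

## 3. MAIN RESULT AND PROOF

We derive Theorem 1.1 from Theorem 1.2 and two lemmas. The first lemma is proved in Section 8.

**Lemma 3.1.** *Fix $\kappa>0$ and $s\in(0,1]$. As $\gamma\to1$, there are instances with $\mathrm{OPT}_\gamma>0$ on which every policy with $C_\gamma\le b\,\mathrm{OPT}_\gamma$ has*

$$R_\gamma\le\big(s+(1-s)b/s+o(1)\big)\,\mathrm{OPT}_\gamma .$$

The second is the time-expansion identity of Frazier et al. [2014]. We prove it for correlated arms in Section 4.

**Lemma 3.2.** *Let $\lambda\ge0$, and define $\eta$ by $H_\eta=H_\gamma/(1+\lambda)$. For every policy $\mathcal A$ there is a policy $\mathcal A'$ with*

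$$R_\gamma(\mathcal A')-\lambda C_\gamma(\mathcal A')=R_\eta(\mathcal A).$$

**Proof of Theorem 1.1.** The hypothesis of part 1 says that $\rho>2\sqrt b-b$. Apply Lemma 3.1 with $s=\sqrt b$, or with any $s\in(0,\rho)$ if $b=0$.

The hypothesis of part 2 says that $\rho<2\sqrt b-b$, and so $b>0$. If $\mathrm{OPT}_\gamma=0$, the myopic policy suffices. Otherwise, let

$$\Psi(B)=\sup\{R_\gamma(\mathcal A):C_\gamma(\mathcal A)\le B\}.$$

This function is finite and nondecreasing on $[0,\infty)$. It is concave because policies can be mixed. Let $\lambda\ge0$ be a supergradient at $B=\alpha b\,\mathrm{OPT}_\gamma>0$. Every policy then satisfies $R_\gamma-\lambda C_\gamma\le\Psi(B)-\lambda B$. By Lemma 3.2 and Theorem 1.2,

$$\Psi(B)\ \ge\ \lambda B+\mathrm{OPT}_\eta\ \ge\ \alpha\Big(\lambda b+\frac1{1+\lambda}\Big)\mathrm{OPT}_\gamma\ \ge\ \alpha(2\sqrt b-b)\,\mathrm{OPT}_\gamma .$$

The last step uses $(1+\lambda)b+1/(1+\lambda)\ge2\sqrt b$. The right-hand side is strictly larger than $\alpha\rho\,\mathrm{OPT}_\gamma$, so a suitable policy exists. □

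## 4. FROM PAYMENTS TO IMPATIENCE: PROOF OF LEMMA 3.2

Let $q=1/(1+\lambda)$. The policy $\mathcal A'$ marks each round independently with probability $q$. In an unmarked round it pays nothing, and the agent acts myopically. In a marked round it induces the arm that $\mathcal A$ would choose, given only the earlier marked rounds.

Condition on the history, the earlier marks and the seed of $\mathcal A$. Let $x$ be the arm that would be induced in round $t$, and let $y=\max_{x'}\mu_t(x')$. Since $q\lambda=1-q$, the expected value of reward minus $\lambda$ times payment in this round is

$$(1-q)y+q\big(\mu_t(x)-\lambda(y-\mu_t(x))\big)=\mu_t(x).$$

Also $\mathbb E\mu_t(x)=\mathbb Ef(x)$.

Given the marks, $\theta$ and the marked rounds are jointly distributed as in a run of $\mathcal A$. So if $n$ rounds before $t$ were marked, then $\mathbb Ef(x)$ is the expected reward of $\mathcal A$ in round $n$. Finally, the number of marked rounds before $T$ is geometric with mean $qH_\gamma=H_\eta$. □

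## 5. SIMULATING A POLICY WITH FEWER PULLS

**Lemma 5.1.** *For every policy $\mathcal A$ and every $\beta\in(0,1)$, there is a procedure of the following form. It uses independent uniform variables $U_0,U_1,\ldots\in[0,1]$ and further private randomness. In step $t$, before looking at $U_t$, it names an arm $x_t$ and a probability $q_t\in[\beta,1]$. It then pulls $x_t$ if and only if $U_t\le q_t$. For every $t$:*

1. *$\mathbb E q_t^2\le\beta^2(1+\kappa)$.*
2. *The arm $x_t$ has the same law as the arm pulled by $\mathcal A$ in round $t$, and $\mathbb E\langle a_{x_t},\theta\rangle=\beta\,\mathbb E_{\mathcal A}\langle a_{x_t},\theta\rangle$.*

We first treat a *fixed* sequence of features $a_0,a_1,\ldots$ with $|a_t|^2\le\kappa$. Let $Y_t=\langle a_t,\theta\rangle+\varepsilon_t$, and let $\chi_t=\mathbf 1[U_t\le q_t]$ indicate whether $Y_t$ is observed. We construct unbiased estimates $z_t$ of $\beta Y_t$ whose covariance never exceeds that of the $Y_t$. This will leave room to add noise and restore the correct law.

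Given the steps before $t$, define a quadratic function of $u\in\mathbb R^d$:

$$Q_t(u)=(1-\beta^2)|u|^2+\sum_{i<t}\Big[\chi_i\,(Y_i-\langle a_i,u\rangle)^2-(z_i-\beta\langle a_i,u\rangle)^2\Big].$$

Its quadratic part has the matrix

$$J_t=(1-\beta^2)I_d+\sum_{i<t}(\chi_i-\beta^2)\,a_ia_i^\top .$$

We will see that $J_t\succ0$. Let $u_t$ be the minimizer of $Q_t$, and set

$$\ell_t=a_t^\top J_t^{-1}a_t,\qquad h_t=(1-\beta^2)\ell_t,\qquad q_t=\min\{1,\ \beta\sqrt{1+h_t}\},$$

$$z_t=\beta\Big[\langle a_t,u_t\rangle+\frac{\chi_t}{q_t}\big(Y_t-\langle a_t,u_t\rangle\big)\Big].$$

The numbers $q_t$ and $\chi_t$ do not depend on any $Y_i$. By induction, $z_t$ is a linear function of the observed $Y_i$ with $i\le t$. Its coefficients depend only on $a_0,\dots,a_t$ and $U_0,\dots,U_t$.

For a given number $n$ of steps, let $\Phi$ be the matrix with rows $a_0,\dots,a_{n-1}$, and let $z=(z_0,\dots,z_{n-1})$.

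**Lemma 5.2.** *The construction is well defined for every realization of $U$, and it has the following properties.*

- *(a) For every realization of $U$, $\operatorname{Cov}(z\mid U)\preceq\Phi\Phi^\top+I$.*
- *(b) For every $(\theta,\varepsilon)$, $\mathbb E_U z_t=\beta Y_t$.*
- *(c) $\mathbb E_U q_t^2\le\beta^2(1+\kappa)$.*

**Proof.** We drop the subscript $t$ from $a,\ell,h,q$. If $q<1$, then

$$1+h=\frac{q^2}{\beta^2},\qquad 1-\beta^2\ell=\frac{1-q^2}{1-\beta^2}>0.\tag{2}$$

A pull adds $(1-\beta^2)aa^\top$ to $J_t$. A skip subtracts $\beta^2aa^\top$, but it occurs only when $q<1$, and then $\beta^2\ell<1$. Hence $J_{t+1}\succ0$ in both cases.

*(a)* We show by induction that $Q_t\ge0$ everywhere. This is clear for $t=0$. If $a=0$, then $q=\beta$ and $Q_{t+1}=Q_t$, so assume that $a\ne0$. Write $y=\langle a,u-u_t\rangle$. By the induction hypothesis and Cauchy–Schwarz,

$$Q_t(u)\ge(u-u_t)^\top J_t(u-u_t)\ge y^2/\ell .$$

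After a skip, $Q_{t+1}(u)\ge y^2/\ell-\beta^2y^2\ge0$ by (2).

After a pull, put $\Delta=Y_t-\langle a,u_t\rangle$ and $c=\beta/q$. Then

$$Q_{t+1}(u)\ \ge\ y^2/\ell+(\Delta-y)^2-(c\Delta-\beta y)^2 .$$

The right-hand side is a quadratic form in $(y,\Delta)$ with a positive coefficient of $y^2$. Its determinant is

$$(1/\ell+1-\beta^2)(1-c^2)-(1-c\beta)^2=\frac{1-c^2}{\ell}-(c-\beta)^2 .$$

If $q=1$, then $c=\beta$ and the determinant is nonnegative. If $q<1$, then $c^2=1/(1+h)$, and the determinant equals $c^2[(1-\beta^2)-(1-q)^2]$. This is nonnegative because $q\ge\beta$. The induction is complete.

Now evaluate $Q_n\ge0$ at $u=\theta$. This gives

$$|\beta\theta|^2+|z-\beta\Phi\theta|^2\le|\theta|^2+|\varepsilon|^2$$

for all $(\theta,\varepsilon)$. So the linear map $\Gamma:(\theta,\varepsilon)\mapsto(\beta\theta,\ z-\beta\Phi\theta)$ is a contraction. Since $z=[\Phi\ \ I]\,\Gamma(\theta,\varepsilon)$, its covariance is

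$$[\Phi\ \ I]\,\Gamma\Gamma^\top[\Phi\ \ I]^\top\preceq\Phi\Phi^\top+I.$$

*(b)* Given $U_0,\dots,U_{t-1}$, the ratio $\chi_t/q_t$ has mean 1.

*(c)* We claim that $J_t^{-1}$ is a matrix supermartingale. If $q=1$, it can only decrease. If $q<1$, put $w=J_t^{-1}a$. By the Sherman–Morrison formula and (2), its conditional expected increment is

$$\Big[-\frac{q(1-\beta^2)}{1+h}+\frac{(1-q)\beta^2}{1-\beta^2\ell}\Big]ww^\top=\beta^2(1-\beta^2)\Big[\frac1{1+q}-\frac1q\Big]ww^\top\preceq0 .$$

Thus $\mathbb EJ_t^{-1}\preceq I_d/(1-\beta^2)$, and so $\mathbb Eh_t\le|a_t|^2\le\kappa$. Finally, $q_t^2\le\beta^2(1+h_t)$. □

**Proof of Lemma 5.1.** Keep the sequence of features fixed for the moment. By Lemma 5.2(a), the matrix

$$\Omega=\Phi\Phi^\top+I-\operatorname{Cov}(z\mid U)$$

is positive semidefinite. When $n$ increases, it only acquires new rows and columns. Using private independent standard normals $g_0,g_1,\ldots$ and sequential Cholesky factorization, we can therefore generate a Gaussian sequence $p_0,p_1,\ldots$ with covariance $\Omega$. Here $p_t$ is linear in $g_0,\dots,g_t$, with coefficients known at step $t$.

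Define the *synthetic observation* $Y'_t=z_t+p_t$. For every $U$, the vector $Y'$ has covariance $\Phi\Phi^\top+I$.

Let $L$ be the lower triangular Cholesky factor of this covariance, and put $\xi=L^{-1}Y'$. Let $G=(\theta,\varepsilon,g)$, a standard Gaussian vector. Then $\xi_t=\langle w_t,G\rangle$ for orthonormal vectors $w_0,w_1,\ldots$, and $w_t$ depends only on $a_0,\dots,a_t$ and $U_0,\dots,U_t$. Let $w_t^\theta$ be the $\theta$-component of $w_t$. By Lemma 5.2(b),

$$\text{the matrix with rows }\ \mathbb E_U\,w_t^\theta\ \text{ is }\ \beta L^{-1}\Phi .\tag{3}$$

Now let $\mathcal A$ choose $x_t$ from the synthetic transcript $(x_i,Y_i')_{i<t}$, and run the construction with $a_t=a_{x_t}$. Fix the seed of $\mathcal A$. The transcript is generated from $\xi$ by the recursion $Y_t'=\sum_{i\le t}L_{ti}\xi_i$, which does not involve $U$. A real run of $\mathcal A$ is generated by the same recursion from its standardized prediction errors, which are independent standard normals.

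Condition on $U$. Then $w_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. It is a unit vector orthogonal to $w_0,\dots,w_{t-1}$, because this holds for every fixed sequence of features. By induction, the $\xi_t$ are independent standard normals, and the conditional law of $G$ given $\xi_0,\dots,\xi_{t-1}$ is

$$N\Big(\sum_{i<t}\xi_iw_i,\ \ I-\sum_{i<t}w_iw_i^\top\Big).$$

Consequently, the synthetic transcript has the law of a real run of $\mathcal A$, and it is *independent of $U$*.

We may therefore condition on the transcript and treat the features as fixed when averaging over $U$. Lemma 5.2(c) gives part 1. For the transcript of the first $t$ steps, (3) gives

$$\mathbb E[\theta\mid\text{transcript}]=\beta\,\Phi^\top L^{-\top}\xi=\beta\,\Phi^\top(\Phi\Phi^\top+I)^{-1}Y' .$$

This is $\beta$ times the posterior mean in a real run with the same transcript. Since $x_t$ is a function of the transcript, part 2 follows. □

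## 6. THE COST OF A SHORTER HORIZON: PROOF OF THEOREM 1.2

The simulation makes a random number of pulls, and that number is correlated with their rewards. Three lemmas let us control the resulting error relative to OPT, with no dependence on the dimension.

**Lemma 6.1.** *For all $n$ and $\gamma$, $v(n)\le2\gamma^{-n}\,\mathrm{OPT}_\gamma$.*

**Proof.** Given $\mathcal A$, draw a uniform sign $\sigma$. For $n$ rounds, run $\mathcal A$ on the observations multiplied by $\sigma$. This is a run of $\mathcal A$ with parameter $\sigma\theta$, and that run is independent of $\sigma$. So each of these rounds has expected reward $\mathbb E m_{x_t}\ge0$.

Afterwards, always pull the arm that maximizes $\langle\bar a_x,\hat\theta_n\rangle$. For any $u$, the quantities $\max_x\langle\bar a_x,u\rangle$ and $\max_x\langle\bar a_x,-u\rangle$ are nonnegative, and one of them equals $\|u\|$. By (1), each later round has expected reward at least $\frac12\mathbb E_{\mathcal A}\|\hat\theta_n\|$. These rounds have total weight $\gamma^n$. □

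**Lemma 6.2.** *For any policy and any stopping times $\tau\le\tau'\le n$,*

$$\mathbb E\big[\|\hat\theta_{\tau'}-\hat\theta_\tau\|\ \big|\ \mathcal G_\tau\big]\le v(n).$$

**Proof.** By the submartingale property, we may take $\tau'=n$. Fix the seed and a history on which $\tau=j$, with posterior $N(u,\Sigma)$.

Consider a new policy that first pulls the same $j$ arms, nonadaptively. Its posterior is $N(u',\Sigma)$, where $\mathbb Eu'=0$. It then continues as the old policy would from the fixed history, subtracting $\langle a_x,u'-u\rangle$ from each observation of an arm $x$.

The further change $\Delta$ in its posterior mean is independent of $u'$, and it has the conditional law of $\hat\theta_n-\hat\theta_j$. By Jensen's inequality, $v(n)\ge\mathbb E\|u'+\Delta\|\ge\mathbb E\|\Delta\|$. □

**Lemma 6.3.** *Let $H>0$, and suppose that $v(n)\le D\max\{1,n/H\}$ for all $n$. Then, for any policy and any bounded stopping time $N$,*

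$$\mathbb E\|\hat\theta_N\|^2\le2^{15}D^2\,\mathbb E\max\{1,N/H\}^2 .$$

**Proof.** We may assume that $D>0$. Fix $y>0$ and an integer $n\ge0$.

We first bound the overshoot above level $y$. Given $\mathcal G_{j-1}$, we have $\hat\theta_j=\hat\theta_{j-1}+\xi w$ for a known vector $w$ and a standard normal $\xi$. For $j\le n$, Lemma 6.2 gives $\|w\|\,\mathbb E|\xi|\le v(n)$.

Suppose that $\|\hat\theta_{j-1}\|\le y$. The values of $\xi$ for which $\|\hat\theta_j\|\le y$ form an interval containing 0. Outside this interval, $\|\hat\theta_j\|-y$ is at most $\|w\|$ times the distance from $\xi$ to the interval. Log-concavity gives $\mathbb E[\xi-r\mid\xi>r]\le\mathbb E|\xi|$ for $r\ge0$. Hence

$$\mathbb E\big[(\|\hat\theta_j\|-y)^+\mid\mathcal G_{j-1}\big]\le v(n)\Pr\big[\|\hat\theta_j\|>y\mid\mathcal G_{j-1}\big].$$

Let $M=\max_{j\le N}\|\hat\theta_j\|$, and let $\tau$ be the first $j$ with $\|\hat\theta_j\|>y$. On the event $\tau\le N\wedge n$, apply the overshoot bound at time $\tau$ and Lemma 6.2 after it. This yields

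$$\mathbb E(\|\hat\theta_{N\wedge n}\|-y)^+\le2v(n)\Pr[M>y].$$

By Markov's inequality,

$$\Pr[\|\hat\theta_N\|>2y]\le\Pr[N>n]+\frac{2v(n)}y\Pr[M>y].$$

Put $Z=64D\max\{1,N/H\}$. For $y\ge64D$, choose $n=\lfloor Hy/(64D)\rfloor$. Then $v(n)\le y/64$, and $N>n$ implies $Z>y$. Therefore

$$\Pr[\|\hat\theta_N\|>2y]\le\Pr[Z>y]+\tfrac1{32}\Pr[M>y].$$

This inequality is trivial for $y<64D$. Integrate it against $2y\,dy$, and use Doob's inequality $\mathbb EM^2\le4\,\mathbb E\|\hat\theta_N\|^2<\infty$. We obtain

$$\tfrac14\mathbb E\|\hat\theta_N\|^2\le\mathbb EZ^2+\tfrac18\mathbb E\|\hat\theta_N\|^2,$$

which is the claim. □

**Proof of Theorem 1.2.** Put $K_0=7000$ and $\kappa_0=(2K_0)^{-2}$. We first assume that $\kappa\le\kappa_0$. Fix $\eta$, write $H=H_\eta$, and define

$$S=\sup_{\gamma\in[\eta,1)}\frac{H}{H_\gamma}\,\mathrm{OPT}_\gamma<\infty .$$

Note that $m^*\le S$. For $n\ge1$, apply Lemma 6.1 with the discount factor $\max\{\eta,n/(n+1)\}$. Together with $v(0)=0$, this gives

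$$v(n)\le2eS\max\{1,n/H\}\quad\text{for all }n.\tag{4}$$

*The policy.* Fix $\gamma>\eta$ and a policy $\mathcal A$. Take the procedure of Lemma 5.1 with $\beta=H/H_\gamma$. Define

$$N_t=\sum_{i<t}\chi_i,\qquad B_t=\mathbf 1[U_t\le\beta],\qquad F_t=N_t-\sum_{i<t}B_i,\qquad e_t=\frac{q_t}\beta-1 .$$

Thus $N_t$ counts the pulls before step $t$. Of these, $F_t\ge0$ were made only because $q_i$ exceeded $\beta$.

Let $\mathcal B$ be the policy that runs this procedure, except that each $U_t$ is drawn with density $\gamma\eta^{-B_t}$ on $[0,1]$. This is a probability density because $\gamma(\beta/\eta+1-\beta)=1$. Skipped steps take no real time, and infinitely many pulls occur almost surely.

Put $r_t=m_{x_t}+\langle\bar a_{x_t},\theta\rangle$. Below, $\mathbb E$ without a subscript refers to *uniform* $U_t$. By (1) and a change of measure,

$$R_\eta(\mathcal B)=(1-\eta)\sum_t\mathbb E_{\mathcal B}\big[\chi_t\eta^{N_t}r_t\big]=(1-\eta)\sum_t\gamma^{t+1}\,\mathbb E\big[\chi_t\eta^{-B_t}\eta^{F_t}r_t\big].$$

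Averaging $\chi_t\eta^{-B_t}$ over $U_t$ gives $(\beta/\eta)(1+\eta e_t)$. Also $(1-\eta)\gamma\beta/\eta=1-\gamma$. Hence, with $T$ geometric of mean $H_\gamma$,

$$R_\eta(\mathcal B)=\mathbb E[W_Tr_T],\qquad\text{where } W_t=\eta^{F_t}(1+\eta e_t).\tag{5}$$

By Lemma 5.1(2) and $m_x\ge0$,

$$\mathbb E r_T\ge\beta R_\gamma(\mathcal A).\tag{6}$$

*The weights are close to 1.* Lemma 5.1(1) says that $\mathbb E(1+e_t)^2\le1+\kappa$. Since $e_t\ge0$, we get $\mathbb Ee_t\le\kappa/2$ and $\mathbb Ee_t^2\le\kappa$. It follows that $\mathbb EF_t\le t\beta\kappa/2$, and

$$\mathbb E(1-\eta^{F_T})^2\le(1-\eta)\,\mathbb EF_T\le\eta\kappa/2 .$$

As $|W_t-1|\le(1-\eta^{F_t})+\eta e_t$, we conclude that

$$\big(\mathbb E(W_T-1)^2\big)^{1/2}\le2\sqrt{\eta\kappa}.\tag{7}$$

*The rewards are not too large.* The procedure with uniform $U_t$ is itself a policy. For it, $N_t$ is a bounded stopping time, and $W_t$ and $x_t$ are $\mathcal G_{N_t}$-measurable. Moreover,

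$$\big|\mathbb E[r_t\mid\mathcal G_{N_t}]\big|\le m^*+\|\hat\theta_{N_t}\| .$$

The difference $N_t-\sum_{i<t}q_i$ is a martingale in $t$, with variance at most $\sum_{i<t}\mathbb Eq_i$. Since $\mathbb Eq_i^2\le2\beta^2$, we have $\mathbb EN_t^2\le4\beta^2t^2+3\beta t$. Averaging over $T$ gives $\mathbb EN_T^2\le8H^2+7H$, and therefore

$$\mathbb E\max\{1,N_T/H\}^2\le9+7/H\le9/\eta .$$

By (4), we can apply Lemma 6.3 with $D=6S$ for each $t$. This yields

$$\big(\mathbb E\|\hat\theta_{N_T}\|^2\big)^{1/2}\le3276\,S/\sqrt\eta .\tag{8}$$

*Combining the estimates.* By (7), (8) and Cauchy–Schwarz,

$$\big|\mathbb E[(W_T-1)r_T]\big|\le2\sqrt{\eta\kappa}\,\big(S+3276\,S/\sqrt\eta\big)\le K_0\sqrt\kappa\,S .$$

With (5) and (6), this shows that $\mathrm{OPT}_\eta\ge\beta R_\gamma(\mathcal A)-K_0\sqrt\kappa\,S$. Take the supremum over $\mathcal A$ and $\gamma$, noting that the case $\gamma=\eta$ is trivial. Since $K_0\sqrt\kappa\le1/2$,

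$$\mathrm{OPT}_\eta\ge(1-K_0\sqrt\kappa)\,S\ge\frac S{1+2K_0\sqrt\kappa}.$$

This proves the inequality for $\kappa\le\kappa_0$.

*Larger $\kappa$.* Put $s=\sqrt{\kappa_0/\kappa}<1$. Let $\mathrm{OPT}'$ refer to the same arms with noise of standard deviation $1/s$. After rescaling, that instance has signal-to-noise ratio at most $\kappa_0$. A principal can add noise herself, so $\mathrm{OPT}_\eta\ge\mathrm{OPT}'_\eta$.

We also have $\mathrm{OPT}'_\gamma\ge s\,\mathrm{OPT}_\gamma$. To see this, draw a private $\theta''\sim N(0,I_d)$ and put $\theta'=s\theta+\sqrt{1-s^2}\,\theta''$. From a noisier observation $Y=\langle a,\theta\rangle+\varepsilon/s$, form

$$sY+\sqrt{1-s^2}\,\langle a,\theta''\rangle=\langle a,\theta'\rangle+\varepsilon .$$

Run any policy for the original instance on these values. Since $\mathbb E[\theta\mid\theta']=s\theta'$ and $m_x\ge0$, it earns at least $s$ times its original reward.

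The case already proved now gives

$$\frac{\mathrm{OPT}_\eta}{H_\eta}\ge\frac{\mathrm{OPT}'_\eta}{H_\eta}\ge\frac12\cdot\frac{\mathrm{OPT}'_\gamma}{H_\gamma}\ge\frac1{4K_0\sqrt\kappa}\cdot\frac{\mathrm{OPT}_\gamma}{H_\gamma}.$$

So $K=4K_0$ works for all $\kappa$. The two claims of tightness are proved in Section 8. □

## 7. PAYING FOR OPTIMAL PLAY: PROOF OF THEOREM 1.3

For every policy, the definition of $c_t$ gives

$$R_\gamma+C_\gamma=\mathbb E\max_x\mu_T(x)\le m^*+\mathbb E\,v(T).$$

We have two bounds on $v(t)$. Lemma 6.1 gives $v(t)\le2\gamma^{-t}\,\mathrm{OPT}_\gamma$. The derivation of (4), combined with Theorem 1.2, gives

$$v(t)\le2e\alpha^{-1}(1+t/H_\gamma)\,\mathrm{OPT}_\gamma .$$

Put $\Lambda=\ln(1/\alpha)$ and $t_0=1+\lceil\Lambda/(1-\gamma)\rceil$. Then $(1-\gamma)t_0\le\Lambda+2$ and $\gamma^{t_0-1}\le\alpha$. By the first bound, the rounds $t<t_0$ contribute at most $2(\Lambda+2)\,\mathrm{OPT}_\gamma$ to $\mathbb E\,v(T)$. For the remaining rounds,

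$$\sum_{t\ge t_0}(1-\gamma)\gamma^t(1+t/H_\gamma)=2\gamma^{t_0}+\gamma^{t_0-1}(1-\gamma)t_0\le\alpha(\Lambda+4).$$

By the second bound, they contribute at most $2e(\Lambda+4)\,\mathrm{OPT}_\gamma$. Adding $m^*\le\mathrm{OPT}_\gamma$, we obtain $R_\gamma+C_\gamma\le(8\Lambda+27)\,\mathrm{OPT}_\gamma$. □

## 8. A MATCHING LOWER BOUND: GAUSSIAN DIAMONDS

We now prove Lemma 3.1. In our instance, each exploratory pull adds about the same amount to all future rewards, and each one costs a fixed amount.

Write $H=H_\gamma\to\infty$. All $o(\cdot)$ terms below are uniform over policies. Set

$$d=\lceil H^{1.1}\rceil,\quad\delta=H^{-3/4},\quad\zeta=\min\{1,\sqrt\kappa/2\},\quad w=\frac{\zeta}{\sqrt{1+\zeta^2}},\quad c=w\sqrt{2/\pi},\quad V=c\delta H .$$

For every $\sigma\in\{-1,0,1\}^d$, the instance has the following arms:

- a *safe* arm, with prior mean $sV$ and feature $\delta\sigma$;
- for each $j\le d$, a *probe* $(\sigma,j)$, with prior mean 0 and feature $\delta\sigma+\zeta\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector.

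Since $\delta^2d\to0$, all features have squared norm at most $\kappa$ once $H$ is large.

*A good policy.* In round $t<d$, pull the probe $(\sigma_t,t+1)$. For $j\le t$, let $\sigma_t(j)$ be the sign of the prediction error in the round that probed $j$. For $j>t$, let $\sigma_t(j)=0$. From round $d$ on, pull $(\sigma_d,1)$.

When coordinate $j$ is first probed, $\theta_j$ is independent of the history. Its covariance with the prediction error is $\zeta$, and that error has variance at most $1+\zeta^2+\delta^2d$. So $\mathbb E[\theta_j\sigma_t(j)]\ge(1-o(1))c$ for $j\le\min\{t,d\}$. Round $t$ therefore earns at least $(1-o(1))\,c\delta\min\{t,d\}$ in expectation. As $d/H\to\infty$,

$$\mathrm{OPT}_\gamma\ge(1-o(1))V.\tag{9}$$

*A bound for all policies.* Let $\sigma_t$ be the sign vector of the arm pulled in round $t$, and let $N_t$ count the earlier probes. We claim that

$$\mathbb E\langle\sigma_t,\theta\rangle\le c\,\mathbb EN_t+\delta\sqrt{td(d+t)}.\tag{10}$$

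Let $P$ be the joint law of the seed, $\theta$ and the first $t$ observations. Define $P'$ by replacing the term $\delta\langle\sigma_i,\theta\rangle$ in each observation by $\delta\langle\sigma_i,\hat\theta_i\rangle$. Here $\hat\theta_i$ is the same function of the history as under $P$. The chain rule gives

$$\mathrm{KL}(P\,\|\,P')=\frac{\delta^2}2\sum_{i<t}\mathbb E_P\langle\sigma_i,\theta-\hat\theta_i\rangle^2\le\frac{t\delta^2d}2 .$$

Under $P'$, safe arms reveal nothing, and each probe reveals a noisy value of a single coordinate. The coordinates therefore stay conditionally independent, with variances at most 1. Each probe moves one coordinate of the $P'$-posterior mean $\tilde\theta$ by at most $w|\xi|$, where $\xi$ is a fresh standard normal. Hence

$$Z:=\langle\sigma_t,\theta\rangle-cN_t\ \le\ \langle\sigma_t,\theta-\tilde\theta_t\rangle+w\sum_{\text{probes}}\big(|\xi|-\mathbb E|\xi|\big).$$

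Given the history, the first term is a centered Gaussian with variance at most $d$. Each term of the sum is 1-subgaussian, by Gaussian concentration, and $w\le1$. So $\ln\mathbb E_{P'}e^{uZ}\le u^2(d+t)/2$ for all $u>0$. The entropy inequality

$$u\,\mathbb E_PZ\le\mathrm{KL}(P\,\|\,P')+\ln\mathbb E_{P'}e^{uZ},$$

optimized over $u$, proves (10).

Let $p$ be the probability that round $T$ is a probe. Then $\mathbb EN_T=Hp$. The error term in (10), averaged over $T$, is $O(\delta d\sqrt H)=o(H)$. In addition, $\zeta\,\mathbb E\max_j|\theta_j|\le\sqrt{2\ln(2d)}=o(V)$. It follows that

$$R_\gamma\le\big(s(1-p)+p+o(1)\big)V.\tag{11}$$

Together with (9), this shows that $\mathrm{OPT}_\gamma=(1+o(1))V$.

An agent who is offered the probe $(\sigma,j)$ can take the safe arm with the same $\sigma$. The payment for the probe is therefore at least $sV-\zeta\hat\theta_t(j)$, and so $C_\gamma\ge(sp-o(1))V$. A budget of $b\,\mathrm{OPT}_\gamma$ forces $p\le b/s+o(1)$. Substituting this into (11) proves Lemma 3.1. □

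**Tightness of Theorem 1.2.** Take the instance above with $s=0$, and let $H_\eta=\beta H$ for a fixed $\beta\in(0,1)$. Averaging (10) at discount factor $\eta$ gives $\mathrm{OPT}_\eta\le(\beta+o(1))V$. By (9), no factor larger than 1 is possible, for any $\kappa>0$.

For $\kappa>3$, take two arms with prior mean 0 and features $(\sqrt{\kappa-1},\pm1)$. Only $\theta_2$ affects expected reward. After one pull, its posterior mean has variance $1/(1+\kappa)$, so

$$\mathrm{OPT}_\eta\le\eta/\sqrt{1+\kappa}+\eta^2.$$

For $\eta=1/\sqrt{1+\kappa}$, this gives $\mathrm{OPT}_\eta/H_\eta\le2/\sqrt{1+\kappa}$.

Now let $\gamma=1/2$. Pull each arm once, and then keep the arm with the larger observation. The difference of the two observations is $2\theta_2$ plus noise of variance 2. This policy earns $\frac14\sqrt{2/\pi}\cdot2/\sqrt6>0.16$, and $H_\gamma=1$. So no factor larger than $13/\sqrt{1+\kappa}$ is possible. □

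## 9. CONCLUSIONS

The square-root law for incentivizing exploration does not depend on independent arms or on an index policy. Under a Gaussian prior with nonnegative means and a bounded signal-to-noise ratio, it holds for every kernel. The worst-case boundary converges to $\sqrt b+\sqrt{1-\rho}=1$ as individual observations become weak.

Several questions remain. First, we have not determined the exact boundary for a fixed $\kappa$. The order of $\alpha$ in Theorem 1.2 is optimal, but we do not know whether the dependence on $\kappa$ in Theorems 1.1 and 1.3 is. Our constant $K$ is surely far too large.

Second, our guarantees are existential. The simulation uses only linear algebra, but it starts from a near-optimal bandit policy, and we give no efficient way to find one.

Finally, the simulation relies on the fact that a Gaussian posterior covariance does not depend on the observed values. It would be valuable to have a substitute for binary feedback, which is common in rating systems.
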